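# The value of adaptivity in the Minimax Regret Uncapacitated Lot Sizing Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a $T$-stage version of the Minimax Regret Uncapacitated Lot Sizing model, in which the setups of each stage are chosen knowing only the demands and setup costs of earlier stages. We prove that a static plan that is optimal at the interval midpoints has $O(\log^2T\,(\log\log T)^4)$ times the regret of any adaptive policy, even a randomized one. The bound extends to all multistage problems whose objective is affine in interval data that are revealed after the decisions they multiply. The exponent 2 is exact: with uncertain demand alone, a deterministic policy can beat every static plan by a factor $\Omega(\log^2T)$. Over $n$-period instances, the largest gain from adaptivity is $(\log n)^{2+o(1)}$. Computing the regret of the best deterministic policy is PSPACE-hard.

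*Keywords:* robust optimization, minimax regret, lot sizing, multistage decisions, adaptivity gap

## 1. Introduction

A plan for the $n$-period Uncapacitated Lot Sizing (ULS) model [1] is a setup vector $\mathbf y\in\{0,1\}^n$ with $y_1=1$. Period $i$ has demand $d_i$, setup cost $f_i$, unit production cost $p_i$ and unit holding cost $h_i$, and is served from the last setup $m_i\le i$. With $\alpha_{ji}=p_j+h_j+\dots+h_{i-1}$, the plan costs

$$\sum_{i=1}^n\big(f_iy_i+\alpha_{m_i,i}\,d_i\big).\tag{1}$$

Its regret is this cost minus the optimal cost for the same data. The Minimax Regret ULS (MRULS) model asks for a plan of least worst-case regret when the data range over intervals. Zhang [2] studied it for uncertain $\mathbf d$, and Li and Romero Morales [3] for uncertain $\mathbf f$, $\mathbf p$ and $\mathbf d$.

Both papers fix all setups in advance. Yet the recursion in [3] chooses the previous setup separately for each state of the hindsight plan, as though the planner could react. We do not use that recursion, but it raises a question: how much would a planner gain by actually reacting?

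We divide the horizon into $T\le n$ consecutive stages. At the start of each stage, the planner chooses its setups knowing the demands and setup costs of the earlier stages. Uncertain unit production costs are learned at the end of the horizon. As in [2, 3], lot sizes follow the realized demand, so the cost is still (1). We prove the following.

1. An optimal plan for the midpoint data has $O(\log^2T\,(\log\log T)^4)$ times the regret of any randomized policy. The factor is $O(\log^2T)$ if the plan is evaluated on intervals shrunk by any fixed factor $\theta<1$. These bounds follow from a theorem for general multistage problems (Theorem 3.1).
2. With demand uncertainty alone, a deterministic policy can beat every static plan by a factor $\Omega(\log^2T)$, even when the static plans are evaluated on the shrunk intervals (Theorem 4.2). Thus the second bound above is tight, and the first is tight up to powers of $\log\log T$.
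3. The gain remains unbounded under nonspeculative costs, and the regret of the best deterministic policy is PSPACE-hard to compute. If demand is certain, deterministic policies gain nothing.

For linear objectives with interval costs, the midpoint solution is known to be within a factor 2 of the best *static* solution [4, 5]. Randomized static solutions are treated in [6], and recent hardness results are in [7]. The value of adaptivity has been studied for expected and worst-case cost, see, e.g., [8, 9]. We know of no earlier general bound for multistage minimax regret. Our bound contrasts with prediction from expert advice, where adapting reduces regret from order $T$ to order $\sqrt T$ [10]. There the benchmark keeps one action throughout, whereas here it has all the options of the planner.

The closest ideas come from the linear-quadratic case, where regret-optimal control amounts to approximating a noncausal operator by a causal one [11]. Triangular truncation of matrices has logarithmic norm [12], and our lower bound adapts the classical Hilbert matrix example for that fact. Our upper bound can be read as a nonlinear counterpart, which needs no quadratic structure.

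## 2. Formulation and general results

Let $\mathcal Y$ be a finite set of plans. A scenario $\mathbf u=(\mathbf u_1,\dots,\mathbf u_T)$ lists the deviations of the data of each stage from their midpoints. It belongs to a compact convex set $\mathcal U$ that is closed under replacing any one $\mathbf u_t$ by $-\mathbf u_t$. Boxes, symmetric budgeted sets and axis-parallel ellipsoids all qualify. The cost is

$$c(\mathbf y,\mathbf u)=c_0(\mathbf y)+\sum_{t=1}^T\mathbf a_t(\mathbf y)\cdot\mathbf u_t,\qquad \mathrm{OPT}(\mathbf u)=\min_{\mathbf y\in\mathcal Y}c(\mathbf y,\mathbf u),\tag{2}$$

where $c_0$ and $\mathbf a_t$ are arbitrary functions.

A *policy* $\pi$ assigns a possibly random plan $\pi(\mathbf u)$ to each scenario, such that $\mathbf a_t(\pi(\mathbf u))$ is determined by $\mathbf u_1,\dots,\mathbf u_{t-1}$ and the policy's own random choices. For $0<\theta\le1$, define

$$R(\pi)=\sup_{\mathbf u\in\mathcal U}\big[\mathbb E\,c(\pi(\mathbf u),\mathbf u)-\mathrm{OPT}(\mathbf u)\big],\qquad R_\theta(\mathbf y)=\max_{\mathbf u\in\theta\mathcal U}\big[c(\mathbf y,\mathbf u)-\mathrm{OPT}(\mathbf u)\big].$$

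For fixed $\mathbf p$, the multistage MRULS model has this form, because $y_i$ and $\alpha_{m_i,i}$ are determined by the setups up to period $i$.

Fix a policy $\pi$ and put $r=R(\pi)$. Let $\mathbf y^\circ$ minimize $c_0$, and fix $\mathbf u^\star\in\mathcal U$. By adding empty stages we assume $T=2^L$, with $L$ larger than a suitable absolute constant. For $\mathbf e\in[0,2]^T$, let $\psi(\mathbf e)$ be the regret of $\mathbf y^\circ$ in the scenario $((1-e_t)\mathbf u^\star_t)_t$, which belongs to $\mathcal U$. Then $\psi$ is convex, $\psi(\mathbf 1)=0$, and $0\le\psi\le R_1(\mathbf y^\circ)$.

The next lemma is the only property of $\pi$ needed for the main theorem.

**Lemma 2.1.** *Let $\mathbf X,\mathbf X'$ be finitely valued random points of $[0,2]^T$ such that $\mathbb E[X'_t-X_t\mid X_1,\dots,X_{t-1}]=0$ for every $t$. Then $\mathbb E\psi(\mathbf X)\le\mathbb E\psi(\mathbf X')+r$. In particular, $\mathbb E\psi(\mathbf X)\le\psi(\mathbb E\mathbf X)+r$ if $\mathbf X$ has independent coordinates.*

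*Proof.* Let $\mathbf u,\mathbf u'$ be the scenarios of $\mathbf e,\mathbf e'$. Since $\mathrm{OPT}(\mathbf u')\le\mathbb E\,c(\pi(\mathbf u),\mathbf u')$, formula (2) gives

$$\psi(\mathbf e')\ge c(\mathbf y^\circ,\mathbf u')-\mathbb E\,c(\pi(\mathbf u),\mathbf u')\ge\psi(\mathbf e)-r+\sum_tg_t(\mathbf e)(e'_t-e_t),$$

where $g_t(\mathbf e)=(\mathbb E\,\mathbf a_t(\pi(\mathbf u))-\mathbf a_t(\mathbf y^\circ))\cdot\mathbf u^\star_t$ depends only on $e_1,\dots,e_{t-1}$. Substitute $\mathbf X,\mathbf X'$ and take expectations. For the last claim, take $\mathbf X'=\mathbb E\mathbf X$. □

We will bound $\psi$ along the diagonal through its second differences. Define

$$\varphi(s)=\psi(s\mathbf 1),\qquad\Delta(s)=\varphi(7s/8)+\varphi(9s/8)-2\varphi(s),\qquad s_i=(8/9)^i.$$

For $0<s\le1$, let $\tilde\varphi_s$ be $\varphi$ minus a supporting line at $s$. This function is convex and nonnegative, vanishes at $s$, and satisfies $\Delta(s)=\tilde\varphi_s(7s/8)+\tilde\varphi_s(9s/8)$.

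**Lemma 2.2.** *For every $I\ge1$,*

$$\varphi(s_I)\le9\sum_{i=0}^{I-1}\Delta(s_i),\qquad\text{and}\qquad\varphi(0)\le2r+81\sum_{i=0}^{6L}\Delta(s_i).$$

*Proof.* Let $\delta_i=\varphi(s_{i+1})-\varphi(s_i)$. Since $\varphi$ is minimized at 1, we have $\delta_{-1}\le0$ and $\delta_i\ge0$ for $i\ge0$. If the supporting line at $s=s_i$ has slope $-\sigma$, then

$$\tilde\varphi_s(8s/9)=\delta_i-\sigma s/9,\qquad\tilde\varphi_s(9s/8)=\sigma s/8-\delta_{i-1}.\tag{3}$$

Hence $\delta_i-\frac89\delta_{i-1}\le\Delta(s_i)$. Summing over $0\le i<I$ proves the first inequality.

Now let $s=s_{6L}\le1/T$. Let the $X_t$ be independent, equal to 2 with probability $s/2$ and to 0 otherwise, and let $\bar X$ be their average. By symmetry, $\mathbb E[\mathbf X\mid\bar X]=\bar X\mathbf 1$. Jensen's inequality and Lemma 2.1 give $\mathbb E\tilde\varphi_s(\bar X)\le r$. As $\Pr(\bar X=0)\ge1/2$, we get $\tilde\varphi_s(0)\le2r$. By (3), $\sigma s\le9\delta_{6L}$, and therefore

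$$\varphi(0)\le2r+\varphi(s)+9\delta_{6L}\le2r+9\varphi(s_{6L+1}).$$

The first inequality completes the proof. □

## 3. The algorithm

### 3.1. The midpoint algorithm

The algorithm returns $\mathbf y^\circ$ and never revises it.

**Theorem 3.1.** *There is an absolute constant $C$ such that, in model (2), every policy $\pi$ satisfies*

$$R_1(\mathbf y^\circ)\le C\,L^2(\log L)^4\,R(\pi),\qquad R_\theta(\mathbf y^\circ)\le C\,L^2\log\!\Big(\frac2{1-\theta}\Big)R(\pi)\quad(0<\theta<1),$$

*where $L=\max\{2,\lceil\log_2T\rceil\}$.*

The proof takes up Sections 3.2–3.4. First we deduce the result for lot sizing, where (1) contains products of $\mathbf p$ and $\mathbf d$.

**Corollary 3.2.** *The same bounds, with a larger constant, hold for the multistage MRULS model with interval uncertainty in $\mathbf f$, $\mathbf p$ and $\mathbf d$, when $\mathbf p$ is learned at the end. The plan $\mathbf y^\circ$ can be found in $O(n\log n)$ time.*

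*Proof.* Let $\mathbf u$ denote the deviation of $(\mathbf f,\mathbf d)$ and $\mathbf q$ that of $\mathbf p$. Let both range over their boxes scaled by $\theta\le1$, and let $\Gamma$ be the corresponding factor in Theorem 3.1.

For fixed $\mathbf q$, a plan $\mathbf y^{\mathbf q}$ that is optimal at $(\mathbf q,\mathbf 0)$ has regret at most $\Gamma r$ for every $\mathbf u$. Let $\mathbf Y$ be the random plan that $\pi$ produces when $\mathbf u=\mathbf 0$. It does not depend on $\mathbf q$. The expected cost of $\mathbf Y$ minus the cost of $\mathbf y^{\mathbf q}$ is affine in $\mathbf u$. It is at most $r$ at $\mathbf 0$ and at least $-\Gamma r$ at $-\mathbf u$, so it is at most $(2+\Gamma)r$ at $\mathbf u$. Thus $\mathbf Y$ has expected regret at most $r'=(2+2\Gamma)r$ for all $(\mathbf q,\mathbf u)$.

The cost of $\mathbf y^\circ$ minus the expected cost of $\mathbf Y$ is therefore at least $-r'$ everywhere. It is affine in each of $\mathbf q$ and $\mathbf u$, and nonpositive at the origin. Its four values at $(\pm\mathbf q,\pm\mathbf u)$ thus have a nonpositive sum, and each is at most $3r'$. So $\mathbf y^\circ$ has regret at most $4r'$. Finding it is one ULS problem, which takes $O(n\log n)$ time [13]. □

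### 3.2. Block scenarios

A policy can learn a scenario that is constant over time, but it cannot learn one with independent coordinates. We pass from the first kind to the second in small steps, each of which satisfies Lemma 2.1.

For $0\le k\le L$, divide $\{1,\dots,T\}$ into consecutive *$k$-blocks* of length $2^k$. For a finitely supported distribution $\mu$ on $[0,2]$, let $S_k(\mu)=\mathbb E\psi(\mathbf X)$, where $\mathbf X$ is constant on each $k$-block and the block values are independent with distribution $\mu$. If $\mu$ has mean $s$, then

$$S_L(\mu)=\mathbb E_\mu\varphi,\qquad S_0(\mu)\le\varphi(s)+r.\tag{4}$$

For random variables or vectors, and for their distributions, we write $Z\preceq Z'$ if they can be coupled so that $\mathbb E[Z'\mid Z]=Z$. Coupling the blocks independently and applying Jensen's inequality shows that $\mu\preceq\nu$ implies $S_k(\mu)\le S_k(\nu)$.

For $b<s<B$, let $\mu(b,B)$ be the distribution on $\{b,B\}$ with mean $s$. Every distribution on $[b,B]$ with mean $s$ is $\preceq\mu(b,B)$. Given some extra room, this spreading can also remove dependence.

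**Lemma 3.3.** *Let $0\le b<s<B$. Suppose that $Z_1,Z_2$ have mean $s$ and take values in $[b+s^2/B,\,B/2]$. Then $(Z_1,Z_2)\preceq(Z_1',Z_2')$, where $Z_1',Z_2'$ are independent with distribution $\mu(b,B)$.*

*Proof.* Let $\kappa_j=(Z_j-b)/(B-b)$ and $\kappa=(s-b)/(B-b)$. Then $\kappa^2\le\frac sB\cdot\frac s{B-b}\le\kappa_j\le\frac12$. Given $(Z_1,Z_2)$, we can therefore draw two events with probabilities $\kappa_1,\kappa_2$ whose intersection has probability $\kappa^2$. Set $Z'_j=B$ on the $j$th event and $Z'_j=b$ otherwise. The conditional mean of $Z'_j$ is $Z_j$. Unconditionally, the events have probability $\kappa$ and are independent. □

### 3.3. Bounds on the second differences

#### 3.3.1. Case I: arbitrary $s$

**Proposition 3.4.** *For $0<s\le1$, we have $\Delta(s)\le17L^2r$.*

*Proof.* Let $q=16L+1$ and $\beta=\pi/q$, where $\pi$ is the usual constant in this proof. Let $\Theta$ be uniform on the $q$ multiples of $2\beta$ modulo $2\pi$, and let $\nu_\rho$ be the distribution of $s+\rho\cos\Theta$. We claim that, for $1\le k\le L$,

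$$S_k(\nu_\rho)\le S_{k-1}(\nu_{\rho'})+(q-1)r\qquad\text{if }\rho'=\rho(\cos\beta)^{-(q-1)}\le s.\tag{5}$$

Treat the $k$-blocks independently. Each half of a block has a phase $\vartheta$ and the value $s+\rho\cos\vartheta$. Initially both halves have the same phase, distributed as $\Theta$. We perform $q-1$ steps. In each step, each half adds $\sigma\beta$ to its phase for a sign $\sigma$, and $\rho$ is divided by $\cos\beta$. The value of the half changes by

$$\rho\Big(\frac{\cos(\vartheta+\sigma\beta)}{\cos\beta}-\cos\vartheta\Big)=-\rho\,\sigma\tan\beta\,\sin\vartheta.\tag{6}$$

The signs are chosen as follows.

- The right half uses a new independent fair sign in each step. Hence (6) has mean zero given the whole current scenario.
- The left half draws one independent uniform $j\in\{0,\dots,q-1\}$. It uses $+1$ in the first $j$ steps and $-1$ afterwards. Given $j$, its phase is always uniform on either the even or the odd multiples of $\beta$. Both sets are invariant under negation, so (6) has mean zero given $j$ and $\cos\vartheta$.

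A coordinate in the left half is preceded only by other blocks and by copies of its own value. Hence Lemma 2.1 applies to every step.

Since $q-1$ is even, the final right phase is distributed as $\Theta$. The left phase has moved by $(2j-q+1)\beta$, an independent uniform multiple of $2\beta$. The two final phases are thus independent copies of $\Theta$, which proves (5).

Apply (5) for $k=L,\dots,1$, starting from $\rho=s/2$. This is allowed because $(\cos\beta)^{-(q-1)L}\le e^{qL\beta^2}\le e^{\pi^2/16}<2$. By (4),

$$\mathbb E\,\tilde\varphi_s\big(s+\tfrac s2\cos\Theta\big)\le(16L^2+1)r.$$

The positive and negative parts of $\cos\Theta$ each have mean $\frac12\mathbb E|\cos\Theta|\ge\frac12\mathbb E\cos^2\Theta=\frac14$. By Jensen's inequality for each part, the left side is at least $\tilde\varphi_s(9s/8)+\tilde\varphi_s(7s/8)=\Delta(s)$. □

#### 3.3.2. Case II: small $s$

Proposition 3.4 and Lemma 2.2 already give $\varphi(0)=O(L^3)r$. To reach the exponent 2 we need a better bound near the corner of the cube, where there is room for rare large values.

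**Proposition 3.5.** *If $\ell\in\{1,\dots,L\}$ and $0<s\le L^{-4\ell-2}$, then*

$$\Delta(s)\le O\Big(\frac{L^2\log^2L}{\ell}\Big)\,r+2^{1-\ell}R_1(\mathbf y^\circ).$$

*Proof.* Set

$$m=\lceil L/\ell\rceil,\quad\Lambda=\lceil4\ln L\rceil,\quad\varepsilon=\frac1{24m\Lambda},\quad M=24m\Lambda^2,\quad N=2M+1,\quad\lambda=\cosh\varepsilon-1.$$

Let $w_j$ be proportional to $e^{-\varepsilon|j|}$ for $|j|\le M$ and zero otherwise, with $\sum_jw_j=1$. We have $\varepsilon^2/2\le\lambda\le\varepsilon^2$ and $w_M\le L^{-4}$. Since $m\le L$ and $L$ is large,

$$mN\lambda\le\frac18,\qquad\frac{w_M}\lambda\le\frac1{8L},\qquad6N\le L^2.\tag{7}$$

For $0\le i\le2\ell$, put

$$b_i=s\Big(\frac78-\frac i{4L}\Big)>0,\qquad B_i=sL^{2i+2}\le1,\qquad\mu_i=\mu(b_i,B_i).$$

*A stationary sequence.* Fix $i<2\ell$. Let $(\xi_j)_{j\in\mathbb Z}$ be independent 0–1 variables with mean $(s-b_i)/(NB_i)$, and define

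$$Z_\tau=b_i+NB_i\sum_jw_j\xi_{\tau+j}.$$

All $Z_\tau$ have the same distribution $\nu_i$, with mean $s$. Moreover, $Z_0$ and $Z_N$ are independent.

The event $Z_0>b_i$ has probability at most $(s-b_i)/(B_i-b_i)$. Using an extra coin, enlarge it to an event with exactly this probability. The conditional mean of $Z_0$ is $B_i$ on that event and $b_i$ outside it. Hence $\mu_i\preceq\nu_i$.

Next, define the variable

$$\tilde Z_\tau=Z_\tau-\frac1\lambda\,\mathbb E\Big[\frac{Z_{\tau+1}+Z_{\tau-1}}2-Z_\tau\ \Big|\ \xi_{\tau-M},\dots,\xi_{\tau+M}\Big],\tag{8}$$

which also has mean $s$. With $D_j=(w_{j-1}+w_{j+1})/2-w_j$, it equals

$$\tilde Z_\tau=b_i-(s-b_i)\frac{w_M}\lambda+NB_i\sum_{|j|\le M}\Big(w_j-\frac{D_j}\lambda\Big)\xi_{\tau+j}.$$

Here $D_j=\lambda w_j$ for $0<|j|<M$, while $D_0$ and $D_{\pm M}$ are negative. Also, $\sum_{|j|\le M}D_j=-w_M$. So the coefficients in parentheses are nonnegative and sum to at most 2. By (7),

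$$Z_\tau,\ \tilde Z_\tau\in\Big[b_i-\frac s{8L},\,3NB_i\Big]\subseteq\Big[b_{i+1}+\frac{s^2}{B_{i+1}},\,\frac{B_{i+1}}2\Big].\tag{9}$$

In particular, $\nu_i\preceq\mu_{i+1}$.

*Halving the blocks.* Give each $k$-block, $k\ge1$, an independent copy of this sequence. Let $\mathbf X^\tau$ equal $Z_\tau$ on the left half of each block and $Z_0$ on the right half. Define $\tilde{\mathbf X}^\tau$ in the same way, with $\tilde Z_\tau$ on the left. Then

$$\mathbb E\psi(\mathbf X^0)=S_k(\nu_i),\qquad\mathbb E\psi(\mathbf X^N)=S_{k-1}(\nu_i),\qquad\mathbb E\psi(\tilde{\mathbf X}^\tau)\le S_{k-1}(\mu_{i+1}),$$

where the inequality follows from (9) and Lemma 3.3.

Using one independent coin, move from $\mathbf X^\tau$ to $\mathbf X^{\tau+1}$ with probability $1/(1+\lambda)$, and to $\tilde{\mathbf X}^\tau$ otherwise. Right halves do not change. By (8), the expected change of a left half, given its value, is

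$$\frac{\mathbb E[Z_{\tau+1}-Z_{\tau-1}\mid Z_\tau]}{2(1+\lambda)}.$$

This is zero, because reflecting $(\xi_j)$ about $\tau$ preserves its distribution, fixes $Z_\tau$, and exchanges $Z_{\tau+1}$ with $Z_{\tau-1}$. Lemma 2.1 yields

$$\mathbb E\psi(\mathbf X^\tau)\le\frac1{1+\lambda}\mathbb E\psi(\mathbf X^{\tau+1})+\frac\lambda{1+\lambda}S_{k-1}(\mu_{i+1})+r.\tag{10}$$

*The recursion.* Let $V(k,i)=\max_{0\le k'\le k}S_{k'}(\mu_i)$ and $k^-=\max\{k-m,0\}$. For $k'\le k$, start from $S_{k'}(\mu_i)\le S_{k'}(\nu_i)$ and halve the blocks $\min\{m,k'\}$ times. This uses (10) at most $mN$ times.

In the resulting convex combination, the term that still involves $\nu_i$ has weight at least $1-mN\lambda\ge7/8$. That term is at most $V(k^-,i+1)$, and every term is at most $V(k,i+1)$. Thus

$$V(k,i)\le\tfrac78V(k^-,i+1)+\tfrac18V(k,i+1)+mNr.$$

Expand this recursion $2\ell$ times, starting from $V(L,0)$. A branch that takes the first term at least $\ell$ times ends at $V(0,2\ell)\le\varphi(s)+r$. The other branches have total weight at most $2^{2\ell}8^{-\ell}=2^{-\ell}$, and each ends at a value of at most $R_1(\mathbf y^\circ)$. The uniform distribution on $\{7s/8,9s/8\}$ is $\preceq\mu_0$, so

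$$\varphi(s)+\tfrac12\Delta(s)\le V(L,0)\le\varphi(s)+r+2\ell mNr+2^{-\ell}R_1(\mathbf y^\circ).$$

Finally, $\ell mN=O(L^2\Lambda^2/\ell)$. □

### 3.4. The approximation ratio

*Proof of Theorem 3.1.* For $\theta<1$, choose $\mathbf u^\star$ so that $\theta\mathbf u^\star$ is a worst scenario for $\mathbf y^\circ$ in $\theta\mathcal U$. Let $I$ be the least integer with $s_I\le1-\theta$. Lemma 2.2 and Proposition 3.4 give

$$R_\theta(\mathbf y^\circ)=\varphi(1-\theta)\le\varphi(s_I)\le153\,IL^2r,$$

which is the second bound.

For the first bound, let $\mathbf u^\star$ be a worst scenario in $\mathcal U$, so that $\varphi(0)=R_1(\mathbf y^\circ)$. For $0\le i\le6L$, let $\ell_i$ be the largest integer with $s_i\le L^{-4\ell_i-2}$. Then $-1\le\ell_i\le L$, and each value occurs for $O(\log L)$ indices $i$.

Apply Proposition 3.4 to the $O(\log^2L)$ indices with $\ell_i<2\log_2L$, and Proposition 3.5 to the others. By Lemma 2.2,

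$$\varphi(0)\le O(L^2\log^2L)\,r+O(L^2\log^3L)\sum_{\ell=1}^L\frac r\ell+\frac{162(6L+1)}{L^2}\varphi(0).$$

The last coefficient is at most $1/2$ for large $L$. Hence $\varphi(0)=O(L^2\log^4L)\,r$. □

## 4. Single type uncertainty

### 4.1. Demand uncertainty

We describe our instances by *networks*. A network has node layers $V_0=\{o\},V_1,\dots,V_T$, arc costs $c(v,w)$ between consecutive layers, and node labels $z(v)$. In scenario $\mathbf u\in[-1,1]^T$, the path $o=v_0,v_1,\dots,v_T$ costs

$$\sum_{t=1}^T\big[c(v_{t-1},v_t)+u_tz(v_t)\big].$$

The $t$th arc is chosen knowing $u_1,\dots,u_{t-1}$.

A network is *normalized* if $|c|\le1$, $0\le z\le1$, $z(o)=0$, and the labels in each layer are at least $\eta$ apart for some $\eta\in(0,1]$. We can normalize any network by perturbing its labels, shifting them, and scaling all data. Apart from the common scale, this changes regrets by arbitrarily little.

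**Lemma 4.1.** *From a normalized network one can construct, in polynomial time, a $T$-stage MRULS instance with demand uncertainty only and with the following properties.*

1. *The number of periods is linear in the number of arcs, and stage $t$ reveals exactly $u_t$.*
2. *Each path corresponds to a plan whose setups in stage $t$ encode the $t$th arc. In every scenario the two have the same regret, which is at most $4T$.*
3. *Every other plan has regret at least $6T$ in every scenario.*
4. *Suppose that $z(v)<z(v')$ implies $z(w)\le z(w')$ for all arcs $(v,w),(v',w')$ between the same layers. Then the costs are nonspeculative, i.e., $p_i+h_i\ge p_{i+1}$.*

*Proof.* Put $M=10T/\eta^2$, $F=14MT$, $B=2F$ and $P_t=2(T-t)+1$. Holding costs are zero. An initial period has demand 1, setup cost 0 and unit cost $P_0$. It is followed by $T$ rounds, one per stage.

Round $t$ has one period for each arc $(v,w)$ into $V_t$, in lexicographic order of $(z(v),z(w))$. This period has demand 0, unit cost $P_t-z(w)$ and setup cost

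$$F+Bz(w)+c(v,w)-2Mz(v)\big(2+z(w)\big)+Mz(v)^2+Mz(w)^2\,\mathbb 1_{t<T}.$$

The setup cost is within $7M$ of $F+Bz(w)$.

A *blocked* period precedes each arc period, and another ends the round. A blocked period has the unit cost of its predecessor, and a setup cost so large that any plan using it satisfies property 3. Its demand is chosen so that the demand of round $t$ before the period of $(v,w)$ is $2Mz(v)$, and the total demand of the round is $B-u_t$. Only the last demand of each round is uncertain.

Call a plan *regular* if it has exactly one setup in each round $t$, at an arc $(v_t,w_t)$. Put $w_0=o$. The demand of round $t$ then costs

$$(B-u_t)\big(P_t-z(w_t)\big)+2Mz(v_t)\big(2+z(w_t)-z(w_{t-1})\big).$$

Up to a term that depends only on $\mathbf u$, the total cost is therefore

$$\sum_t\big[c(v_t,w_t)+u_tz(w_t)\big]+M\sum_t\big(z(v_t)-z(w_{t-1})\big)^2.$$

The first sum lies in $[-2T,2T]$. The second term is zero for a path and at least $10T$ otherwise.

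Any other plan without blocked setups can be made regular by the following changes.

- Delete a setup that is not the last of its round. At most $2M$ units become dearer, by at most $3T$ each. The saving is at least $F-7M-6MT\ge MT$.
- Insert a setup $(v,w)$ into an empty round. At least $B-1-2M$ units become cheaper, by at least $1+z(w)$ each, and none becomes dearer. The saving is at least $B-F-12M\ge MT$.

Since $MT\ge10T$, properties 2 and 3 follow. Under the hypothesis of property 4, the unit costs are nonincreasing over time. □

If positive demands are required, as in [3], a small constant can be added to every demand. This changes all regrets by arbitrarily little.

#### 4.1.1. A gap of order $\log^2T$

**Theorem 4.2.** *Fix $0<\theta\le1$. For all large $T=2^L$, there is a $T$-stage MRULS instance with demand uncertainty only and $n=2^{O(L\log L)}$ periods, and a deterministic policy $\pi$, such that*

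$$\min_{\mathbf y}R_\theta(\mathbf y)\ge\Omega(L^2)\,R(\pi),\qquad\min_{\mathbf y}R_\theta(\mathbf y)>0.$$

*Proof.* For $\mathbf v\in\mathbb R^T$, let $(A_k\mathbf v)_t$ be the average of $\mathbf v$ over the $k$-block just before the one containing $t$, or 0 if there is none. The transpose $A_k^{\top}$ averages over the next block instead. Put $A=\sum_{k=0}^{L-1}A_k$. Then $(A^{\top}\mathbf 1)_t=L$ for $t\le T/2$. In contrast, we claim that in the Euclidean operator norm

$$\|A-A^{\top}\|=O(1).\tag{11}$$

*Proof of (11).* We use the standard almost-orthogonality method [14]. Let $E_k=A_k-A_k^{\top}$, and let $\Pi_l$ be the projection that averages over $l$-blocks.

Suppose that $\mathbf w$ is constant on $l$-blocks, with $l>k$. Then $E_k\mathbf w$ vanishes except on the first and last $k$-block of each $l$-block. There it is a difference of two adjacent block values of $\mathbf w$, with the value 0 beyond the horizon. Hence $\|E_k\mathbf w\|^2\le8\cdot2^{k-l}\|\mathbf w\|^2$. Together with $\|E_k\|\le2$ and antisymmetry, this gives

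$$\|\Pi_lE_k\|=\|E_k\Pi_l\|\le3\cdot2^{(k-l)/2}\qquad(l\ge k).$$

Let $Q_l=\Pi_l-\Pi_{l+1}$, where $\Pi_l=0$ for $l>L$. These are mutually orthogonal projections. Since $E_k=\Pi_kE_k\Pi_k$,

$$A-A^{\top}=\sum_{i,j\ge0}\ \sum_kQ_{k+i}E_kQ_{k+j}.$$

By orthogonality, the norm of each inner sum is the largest norm of its terms. This is at most $3\cdot2^{-\max\{i,j\}/2}$, which is summable over $i,j$. This proves (11).

*The network.* In stage $t$, the planner chooses an integer $v_t\in[-L,L]$. The intended cost is

$$\|\mathbf v\|^2+2\,\mathbf u\cdot A\mathbf v=\|\mathbf v+A^{\top}\mathbf u\|^2-\|A^{\top}\mathbf u\|^2.\tag{12}$$

A node of layer $t$ stores $v_t$. For each $k<L$, it also stores an approximate average of $\mathbf v$ over the last $k$-block completed before $t$, or 0 if there is none. For a 0-block this average is exact. For a larger block, it is the mean of the approximate averages of the two halves, rounded to a multiple of $L^{-2}$.

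The node of layer $t$ determines the averages stored in layer $t+1$, so paths correspond to vectors $\mathbf v$. The error for a $k$-block is at most $k/(2L^2)$. A layer has at most $(2L+1)(2L^3+1)^L$ nodes.

Arcs entering a node cost $v_t^2$, and its label is twice the sum of its stored averages. The label is within 1 of $2(A\mathbf v)_t$. Hence every path cost is within $T$ of (12).

*The policy.* Let $v_t$ be an integer nearest to $-(A\mathbf u)_t$. This uses only $u_1,\dots,u_{t-1}$. By (11) and (12), the regret is at most

$$\big(\|(A-A^{\top})\mathbf u\|+\tfrac12\sqrt T\big)^2+2T=O(T).$$

*Static plans.* The average cost of any path over the two scenarios $\pm\theta\mathbf 1$ is $\|\mathbf v\|^2\ge0$. In either scenario, rounding $-A^{\top}\mathbf u$ gives a path of cost at most $2T-\theta^2L^2T/2$. Every path thus has regret at least $\theta^2L^2T/2-2T$ in one of them. Lemma 4.1 transfers both bounds to lot sizing. □

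Padding with blocked periods gives a ratio of $\Omega((\log n/\log\log n)^2)$ for every large $n$. Since $T\le n$, Corollary 3.2 shows that the largest ratio of static to adaptive minimax regret over $n$-period instances is $(\log n)^{2+o(1)}$. This holds for both deterministic and randomized policies.

#### 4.1.2. Nonspeculative costs

**Proposition 4.3.** *With nonspeculative costs and demand uncertainty only, a deterministic policy can beat every static plan by a factor $\Omega(\log n/\log\log n)$.*

*Proof.* Let $T=2^L$ with $L\ge8$. Each layer has nodes $0,\dots,2L$. The source is joined to every node of the first layer, and the later arcs are $j\to j$ and $j\to j+1$. With $e_t=(1+u_t)/2$, the path $(j_t)$ costs $j_T+\sum_te_t2^{-j_t}$. Property 4 of Lemma 4.1 applies, and $n=O(TL)$.

Let $W_t=1+e_1+\dots+e_t$. A path ending at $j$ costs at least $j+W_T2^{-j}-1\ge\log_2W_T-1$.

The policy $j_t=\lceil\log_2(LW_{t-1})\rceil$ is feasible because $W_{t-1}\le W_t\le2W_{t-1}$. Since $e_t/W_{t-1}\le\log_2(W_t/W_{t-1})$, it costs at most $1+\log_2(LW_T)+(\log_2W_T)/L$. Its regret is therefore at most $\log_2L+4$.

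A static path ending at $j$ has regret $j$ when $\mathbf u=-\mathbf 1$, and regret at least $2^{L-j}-L-1$ when $\mathbf u=\mathbf 1$. One of these is at least $L/2$. □

#### 4.1.3. Complexity

Reductions from quantified formulas are familiar in regret games on graphs, see, e.g., [15]. Lemma 4.1 gives a short one for lot sizing.

**Proposition 4.4.** *Computing the least regret of a deterministic policy in the multistage MRULS model is PSPACE-hard, even with demand uncertainty only.*

*Proof.* Deciding the truth of a quantified Boolean formula in conjunctive normal form is PSPACE-hard [16]. Let its variables be $x_1,\dots,x_m\in\{\pm1\}$, in the order of quantification. We use stages $0,\dots,m$. In stage 0, the planner enters one of the following disjoint parts of the network.

- The main part has a fixed cost $2m+1$. For each existential variable, the planner chooses $x_i$ in stage $i$ and pays $x_iu_i-1$. The total cost lies in $[1,2m+1]$.
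- Each clause has a single path of cost $(2m+1)(1+u_0)+\sum(1+\sigma u_i)$. The sum runs over its literals "$x_i=\sigma$". All terms are nonnegative.

Suppose that the formula is true. The planner follows a winning strategy in the main part, reading a universal $x_i$ as $+1$ exactly when $u_i\ge0$. Its regret against the main part is at most $2m$. Every clause has a true literal. If that literal is universal, the clause path costs at least 1. If it is existential, the clause path costs at least $1+x_iu_i$, while the planner pays at most $2m+x_iu_i$. So the regret is at most $2m$.

Suppose that the formula is false. A policy entering a clause path has regret at least $2m+1$ when $u_0=1$. Against a policy entering the main part, set $u_0=-1$, set $u_i=x_i$ for existential variables, and let the other $u_i$ follow a falsifying strategy. The policy pays $2m+1$, while a falsified clause costs 0.

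Perturbing each label by at most $1/(10T)$ preserves a gap between the two cases. Lemma 4.1 completes the reduction. □

### 4.2. Production cost function uncertainty

Here the usual extreme-scenario argument, as in [3, Lemma 2.2], removes the gain of deterministic policies altogether.

**Proposition 4.5.** *If demand is certain and $\mathbf p$ is learned at the end, no deterministic policy has smaller regret than the best static plan.*

*Proof.* Run the policy, setting $f_i$ to its upper bound when the policy has chosen $y_i=1$, and to its lower bound otherwise. The resulting plan $\mathbf y$ and vector $\mathbf f$ do not depend on $\mathbf p$. This $\mathbf f$ maximizes $\sum_if_i(y_i-\hat y_i)$ for every hindsight plan $\hat{\mathbf y}$. Maximizing over $\mathbf p$ and $\hat{\mathbf y}$ shows that the regret of the policy is at least the worst-case regret of $\mathbf y$. □

## 5. Conclusions

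When each decision precedes the data it multiplies, adaptivity can reduce minimax regret under interval uncertainty in the objective by a factor $(\log T)^{2+o(1)}$ and no more. Lot sizing with uncertain demand already attains this exponent. One ULS computation thus approximates a PSPACE-hard problem within a polylogarithmic factor, and improving on the midpoint plan by a factor $K$ requires $\exp(K^{1/2-o(1)})$ stages.

For fixed $\theta<1$ our bounds in $T$ agree up to constants, while for $\theta=1$ a factor $(\log\log T)^4$ remains. We have not determined the exponent under nonspeculative costs, which lies between 1 and 2, or the gain of randomized policies when only the production cost function is uncertain.
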